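# OPTIMAL SPECTRAL PRECONDITIONING FOR STATE-SPACE MATÉRN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral preconditioning turns a fractional Matérn process into a state-space model by multiplying the reciprocal spectral density by a polynomial of degree $n$ and truncating the Taylor series of the product. We determine how far the choice of polynomial can improve this method, keeping the original truncation order and measuring the covariance error uniformly on the real line. For smoothness $\nu$, the original preconditioner has error of exact order $n^{-\nu}$. If one polynomial must serve every $\nu$ in an interval $[\nu_0,\nu_1]$ free of half-integers, however short, the optimal worst-case error is $\exp(-(1+o(1))(384\nu_0^2n)^{1/3})$. A simple recursion attains a cube-root rate with a smaller constant. If the polynomial may depend on $\nu$, the optimal error is $\exp(-\pi\sqrt{2\nu n}+O(\log n))$. Both optimal rates also hold for the posterior mean, given any fixed non-zero noisy data at distinct points.

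**Index Terms**— Gaussian process regression, state-space approximation, fractional Matérn, spectral preconditioning, lower bounds

## 1. INTRODUCTION

In Gaussian process regression [1], a function with a zero-mean prior and stationary covariance $k$ is observed at $t_1,\dots,t_N$ in Gaussian noise of covariance $\mathbf\Sigma$. Given the data $\mathbf y$, the posterior mean and variance are

$$
\mu(t)=\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf y,\qquad
V(t)=k(0)-\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf k(t), \tag{1}
$$

where $\mathbf k_i(t)=k(t-t_i)$ and $\mathbf K_{ij}=k(t_i-t_j)$. When the spectral density is a proper rational function of degree $M$ in $\omega^2$, Kalman smoothing with $M$ states computes these in $\mathcal O(M^3N)$ operations [2].

After scaling time and amplitude, the Matérn covariance of smoothness $\nu>0$ is

$$
k(t)=\frac1{2\pi}\int_{\mathbb R}S\,e^{i\omega t}\,d\omega,\qquad S=(1+x)^{-\alpha},\qquad x=\omega^2,\quad \alpha=\nu+\tfrac12 .
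$$

We always assume $\alpha\notin\mathbb N$, so $S$ is not rational. Truncating the Taylor series of $1/S$ at higher and higher orders does not help, because the resulting covariances converge to a band-limited one [3].

Karvonen and Särkkä [4] therefore proposed *spectral preconditioning*. Put $c=\lceil\alpha\rceil$ and $M=n+c$. Let $\mathcal Q_n$ be the set of real polynomials $Q$ with $\deg Q\le n$ and $Q(0)\neq0$. The preconditioner $Q\in\mathcal Q_n$ gives the approximation

$$
R=\frac{Q}{P_\alpha},\qquad P_a=\text{the Taylor polynomial of degree $M$ of }Q(x)(1+x)^a\text{ at }0. \tag{2}
$$

We call $R$ *valid* if it is non-negative and integrable in $\omega$. It then has a covariance function $k_R$, and we set

$$
E_n(Q,\nu)=\sup_{t\in\mathbb R}|k(t)-k_R(t)| .
$$

For invalid $R$ we set $E_n=\infty$.

The choice in [4] is $Q=(1+x)^n$. It does not involve $\nu$, which is convenient when the smoothness is being estimated. Convergence of $R$ was proved there for $x\le1$, and the authors suggested both sharpening that result and trying other preconditioners.

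Bolin, Mehandiratta and Simas [5] pointed out that no rate was known for the covariance error of this method. Using best rational approximants [6], computed numerically for each $\nu$, they obtained the uniform bound $O(\exp(-2\pi\sqrt{\{\alpha\}n}))$ at order $n$ for $\alpha>1$, where $\{\alpha\}$ is the fractional part. In the language of [7], $1/R$ is a Padé-type approximant. Sidi [8] used related approximants to construct quadrature nodes shared by different endpoint singularities. A cube-root exponential error estimate appears in [9] for a different, Gauss–Laguerre, approximation of fractional powers. We know of no earlier determination of the best rate possible in (2).

In this article we find that rate. Throughout, $I=[\nu_0,\nu_1]$ with $0<\nu_0<\nu_1$ is an interval containing none of $\frac12,\frac32,\dots$, so that $c$ is constant on $I$. Our main result, Theorem 2.12, is

$$
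\lim_{n\to\infty}n^{-1/3}\log\inf_{Q\in\mathcal Q_n}\sup_{\nu\in I}E_n(Q,\nu)=-(384\,\nu_0^2)^{1/3}. \tag{3}
$$

The lower bound assumes nothing about the zeros or the coefficients of $Q$. We also find the exact rate of the original preconditioner, an explicit preconditioner with a cube-root exponential rate, and the optimal rate when $Q$ is tuned to a single $\nu$.

## 2. MAIN RESULTS

We use the variables $\tau=\log(1+x)$ and $\zeta=e^{-\tau}$, and write $\rho(\tau)=R/S-1$ for the relative error. For $\omega>0$ and valid $R$,

$$
S\,d\omega=\frac{e^{-\nu\tau}\,d\tau}{2\sqrt{1-e^{-\tau}}},\qquad E_n(Q,\nu)\le\frac1\pi\int_0^\infty|\rho|\,S\,d\omega . \tag{4}
$$

Constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $I$ and on other fixed parameters. They are uniform in $Q$ and in $\nu\in I$.

### 2.1. Preconditioning as a quotient of sums

To $Q=\sum_{i=0}^nq_ix^i$ we attach the polynomial

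$$
G(s)=\sum_{i=0}^nq_i\binom{s}{M-i}.
$$

This is a bijection from $\mathcal Q_n$ onto the real polynomials of degree exactly $M$ that vanish at $0,\dots,c-1$. Let $W_a(\zeta)=\zeta^MP_a(1/\zeta-1)$. This is a non-zero polynomial of degree at most $M$, and $R=W_0/W_\alpha$.

**Lemma 2.1.** *For $|\zeta|<1$,*

$$
\sum_{j\ge0}G(a+j)\zeta^j=\frac{W_a(\zeta)}{(1-\zeta)^{M+1}} . \tag{5}
$$

*Consequently, for $\tau>0$ and $\Phi(s)=G(s)e^{-\tau s}$,*

$$
\frac RS=\frac{\sum_{j\ge0}\Phi(j)}{\sum_{j\ge0}\Phi(\alpha+j)} . \tag{6}
$$

*Proof.* Both sides of (5) are linear in $Q$, so take $Q=x^i$ and $r=M-i$. Vandermonde's identity gives $\binom{a+j}{r}=\sum_l\binom a{r-l}\binom jl$, and $\sum_j\binom jl\zeta^j=(1+x)x^{-l-1}$. The left side of (5) therefore equals

$$
(1+x)x^{-r-1}\sum_{l=0}^r\binom alx^l=(1+x)x^{-M-1}P_a(x),
$$

which is the right side. Dividing the cases $a=0$ and $a=\alpha$ gives (6). $\square$

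Thus $R/S$ is the quotient of two shifted trapezoidal sums for the same integral. A good preconditioner is one for which $\Phi$ has a wide, smooth peak over a long range of $\tau$.

### 2.2. The original preconditioner

**Theorem 2.2.** *Let $Q=(1+x)^n$ and $\delta=c-\alpha$. For every $x\ge0$,*

$$
0\le \frac SR-1\le(1+x)^\delta\Big(\frac x{1+x}\Big)^M .
$$

*Moreover,*

$$
\lim_{n\to\infty}n^\nu E_n(Q,\nu)=\frac1{2\pi}\int_0^\infty\frac{H(v)}{1+H(v)}\frac{dv}{v^{\nu+1}}\in(0,\infty),
$$

*where $H(v)=\frac{\delta}{\Gamma(1-\delta)}\int_0^ve^{-1/y}y^{\delta-1}dy$.*

*Proof.* Here $P=P_\alpha$ is the Taylor polynomial of $(1+x)^{M-\delta}$. Comparing coefficients gives $(1+x)P'-(M-\delta)P=\delta b_Mx^M$, where $b_M=\prod_{i=1}^M(1-\delta/i)\sim M^{-\delta}/\Gamma(1-\delta)$. Hence

$$
H_M(x):=\frac SR-1=\delta b_M\int_0^x\frac{y^M\,dy}{(1+y)^{M+1-\delta}}\le b_M(1+x)^\delta\Big(\frac x{1+x}\Big)^M,
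$$

which proves the first claim.

Since $0<R\le S$, the covariance error is largest at $t=0$, so

$$
E_n=\frac1{2\pi}\int_0^\infty\frac{H_M(x)}{1+H_M(x)}\frac{dx}{(1+x)^\alpha\sqrt x}.
$$

The range $x\le1$ contributes $O(2^{-M})$. For $x=Mv\ge1$ we have $H_M(Mv)\le Cv^\delta e^{-1/(2v)}$ and $H_M(Mv)\to H(v)$. Dominated convergence finishes the proof. $\square$

So the exponential convergence in [4, Theorem 2.6] extends to every fixed frequency, but the covariance converges only algebraically.

### 2.3. Cube-root exponential preconditioners

We now consider the preconditioners $Q_n$ that correspond to

$$
G(s)=s(s-1)\cdots(s-c+1)\,p_n(n^{-2/3}s). \tag{7}
$$

Here $p_n$ is a real polynomial of degree $n$, positive on $[0,\infty)$. We require $\psi_n=n^{-1}\log p_n$ to approach a sufficiently flat concave profile.

**Assumption 2.3.** *There are $T>0$ and $\Psi\in C^2(0,\infty)$ with $\Psi''<0$, $\Psi'(0+)\ge T$, $\Psi'(\infty)=0$ and*

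$$
-\Psi''\,(T-\Psi')\le 2\pi^2/\nu_0, \tag{8}
$$

*such that:*

*(a) $e^{\psi_n}\to e^\Psi$ uniformly on bounded subsets of $(0,\infty)$.*

*(b) For every $\sigma_0>0$, the set $\{\sigma+iy:\sigma\ge\sigma_0,\ |y|\le n^{-1/4}\}$ is eventually free of zeros of $p_n$, and $\psi_n''(\sigma+iy)-\Psi''(\sigma)\to0$ uniformly on it.*

*(c) The function $\ell_n(s)=\log p_n(n^{-2/3}s)$ satisfies $|\ell_n''(s')|\le1+o(1)|\ell_n'(s)|$, uniformly for $s,s'\ge0$ with $|s-s'|\le1$.*

**Proposition 2.4.** *Under Assumption 2.3 the approximations are valid, and*

$$
\sup_{\nu\in I}E_n(Q_n,\nu)\le\exp\big(-(\nu_0T-o(1))n^{1/3}\big).
$$

*Proof.* Since $G>0$ on $(c-1,\infty)$, (6) shows that $R>0$ and that $R=O(x^{-c})$ at infinity. So $R$ is valid. Fix a small $\epsilon>0$ and write $\tau=un^{1/3}$.

*Low frequencies.* Let $0<u\le T-2\epsilon$ and $v=T-u-\epsilon$. All estimates in this part are uniform in $u$. Define $\sigma_1<\sigma_2$ by $\Psi'(\sigma_1)=u+\epsilon$ and $\Psi'(\sigma_2)=u+\epsilon/2$. These points stay in a compact subset of $(0,\infty)$. The function $\Psi(\sigma)-u\sigma$ increases on $(0,\sigma_2]$, and it gains at least a fixed positive amount between $\sigma_1$ and $\sigma_2$.

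Put $s_1=n^{2/3}\sigma_1$ and $X=\int_{s_1}^\infty\Phi$. Bound $X$ from below by the integral over a unit interval at $n^{2/3}\sigma_2$. Then (a) gives a fixed $\eta>0$ such that, for large $n$,

$$
|\Phi(s)|\le e^{-\eta n}X,\qquad 0\le s\le s_1+1. \tag{9}
$$

For $\sigma\ge\sigma_1$, (8) gives $-\Psi''(\sigma)\le2\pi^2/(\nu_0v)$. Also,

$$
\operatorname{Re}\psi_n(\sigma+iy)=\psi_n(\sigma)-\operatorname{Re}\int_0^y(y-w)\psi_n''(\sigma+iw)\,dw .
$$

With $Y=\nu_0vn^{1/3}/\pi$, condition (b) now yields

$$
|\Phi(s+iy)|\le\Phi(s)\exp\big((\nu_0v+o(1))n^{1/3}\big),\qquad s\ge s_1,\ |y|\le Y. \tag{10}
$$

For $a\in\{0,\alpha\}$, choose $s^a\in[s_1,s_1+1]$ with $s^a-a\in\mathbb Z+\frac12$. Let $\Gamma_\pm$ run from $s^a$ to $s^a\pm iY$ and then horizontally to $+\infty$. As in the usual analysis of the trapezoidal rule [10], the residue theorem gives

$$
\sum_{a+j>s^a}\Phi(a+j)-\int_{s^a}^\infty\Phi=\sum_\pm\int_{\Gamma_\pm}\frac{\Phi(z)\,dz}{e^{\mp2\pi i(z-a)}-1}.
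$$

The denominator has modulus at least $1$ on the vertical parts. On the horizontal parts its modulus is at least $e^{2\pi Y}-1$, and $2\pi Y=2\nu_0vn^{1/3}$. By (9) and (10), both sums in (6) equal $X$ up to a relative error $\exp(-(\nu_0v-o(1))n^{1/3})$. Therefore

$$
|\rho(\tau)|e^{-\nu\tau}\le\exp\big(-(\nu_0(T-\epsilon)-o(1))n^{1/3}\big).
$$

*High frequencies.* Each integer $j\ge c$ lies in an interval $[s,s+1]$ with $s\in\alpha+\mathbb N_0$. On that interval, either $\ell_n(s')-\tau s'$ is monotone, or $\ell_n'=\tau$ at some point. In the second case (c) shows that this function varies by at most $1+o(1)\tau$. The remaining factor in (7) varies by a bounded ratio. In both cases

$$
\Phi(j)\le Ce^{o(1)\tau}\big(\Phi(s)+\Phi(s+1)\big),
$$

and hence $R/S\le Ce^{o(1)\tau}$. The range $u\ge T-2\epsilon$ thus contributes at most $\exp(-(\nu_0(T-2\epsilon)-o(1))n^{1/3})$ to (4). As $\epsilon$ is arbitrary, the claim follows. $\square$

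The profile $\Psi=\log\sigma$ already gives a preconditioner that is easy to compute.

**Theorem 2.5.** *For $n\ge3$, let $Q_n=Q^{(n)}$, where $Q^{(0)}=1$ and*

$$
Q^{(j+1)}=\big[j+c+1+(j+c+\log n)x\big]Q^{(j)}-x(1+x)\frac{dQ^{(j)}}{dx}. \tag{11}
$$

*For every $\nu>0$ with $c-1<\alpha<c$, the approximation is valid and*

$$
E_n(Q_n,\nu)\le\exp\Big(-(1-o(1))\big(\tfrac{27}2\pi^2\nu^2n\big)^{1/3}\Big).
$$

*Proof.* Since $s\binom sr=(r+1)\binom s{r+1}+r\binom sr$, each step of (11) multiplies $G$ by $s+\log n$. Up to a constant factor, we therefore have (7) with $p_n(\sigma)=(\sigma+n^{-2/3}\log n)^n$.

Conditions (a) and (b) hold with $\Psi=\log\sigma$. Condition (c) holds because $|\ell_n''(s')|\le2\ell_n'(s)/\log n$. Finally, $\sigma^{-2}(T-1/\sigma)\le4T^3/27$, so (8) holds with $\nu_0=\nu$ and $T^3=27\pi^2/(2\nu)$. $\square$

If $c=1$ and the term $\log n$ is dropped, (11) generates the Eulerian polynomials in $1+x$. In that case $1/R$, as a function of $\alpha$, is Schoenberg's exponential Euler spline [11].

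### 2.4. The extremal profile

The best profile makes (8) an equality on an initial interval. We build it by superposing arcsine distributions, a device from the theory of equilibrium measures [12].

Let $g_y$ be the Green function of $\mathbb C\setminus[0,y]$ with pole at infinity, extended by zero to $[0,y]$. For $T>0$, put

$$
b=\frac{\nu_0T^2}{64},\qquad m=\frac{\nu_0T^3}{384},\qquad U(z)=\frac T2\int_0^bg_y(z)\big(1-\sqrt{y/b}\big)\,dy .
$$

**Lemma 2.6.** *The function $U$ is continuous on $\mathbb C$. It has the form $U(z)=C_0+\int\log|z-y|\,d\xi(y)$, where $\xi$ is a positive measure on $[0,b]$ of mass $m$. On $(0,\infty)$ it is $C^2$, with $U''<0$ and $U'(\infty)=0$, and it satisfies (8). Moreover, $U(0)=0$ and*

$$
U'(\sigma)=T-2\pi\sqrt{\sigma/\nu_0},\qquad 0<\sigma\le b. \tag{12}
$$

*Proof.* The function $g_y-\log(4/y)$ is the logarithmic potential of the arcsine distribution on $[0,y]$. This gives the representation, with mass $Tb/6=m$. Continuity follows by dominated convergence.

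For $\sigma>y$ we have $g_y'(\sigma)=(\sigma(\sigma-y))^{-1/2}$. Hence

$$
U'(\sigma)=\frac T2\int_0^{\min(\sigma,b)}\frac{1-\sqrt{y/b}}{\sqrt{\sigma(\sigma-y)}}\,dy .
$$

For $\sigma\le b$ this equals $T(1-\frac\pi4\sqrt{\sigma/b})$, which is (12) and gives equality in (8). For $\sigma=b/\sin^2\theta$ with $0<\theta\le\pi/2$, the substitution $y=\sigma\sin^2\vartheta$ gives

$$
T-U'=\frac T2\Big(\frac\theta{\sin\theta}+\cos\theta\Big),\qquad -U''=\frac T{4b}\sin\theta\,(\theta-\sin\theta\cos\theta).
$$

These expressions agree with (12) and its derivative at $\sigma=b$. Their product is $(8/\nu_0)(\theta^2-\sin^2\theta\cos^2\theta)\le2\pi^2/\nu_0$. $\square$

A polynomial of degree $n$ corresponds to mass $m=1$. This is the source of the constant $384$.

**Proposition 2.7.** *There are $Q_n\in\mathcal Q_n$ with*

$$
\sup_{\nu\in I}E_n(Q_n,\nu)\le\exp\big(-(1-o(1))(384\nu_0^2n)^{1/3}\big).
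$$

*Proof.* Take $\nu_0T^3=384$, so that $\xi$ is a probability measure. We verify Assumption 2.3 with $\Psi=U$.

For $0<h\le1$, the function $U_h(\sigma)=U(\sigma+ih)$ is the Poisson integral of $U|_{\mathbb R}$. As $h\to0$, $U_h\to U$ locally uniformly. Also $U_h''\to U''$ uniformly on each $[\sigma_0,\infty)$ with $\sigma_0>0$. For $\sigma\ge2b$ this follows from the potential representation. On $[\sigma_0,2b]$, split $U$ into a compactly supported $C^2$ function and a function vanishing near that interval. The second part contributes $O(h)$, because the second derivative of the Poisson kernel at distance $d$ is $O(hd^{-4})$.

Let $r=\lfloor n/2\rfloor$, let $y_j$ be the $j/r$ quantile of $\xi$, and set

$$
p_{n,h}(\sigma)=e^{nC_0}(1+\sigma)^{n-2r}\prod_{j=1}^r\big((\sigma-y_j)^2+h^2\big).
$$

For fixed $h$, weak convergence of the empirical measure of the $y_j$ gives (a) and (b) with $U_h$ in place of $\Psi$. A diagonal argument gives $h_n\to0$, with $h_n\ge n^{-1/6}$, such that $p_n=p_{n,h_n}$ satisfies (a) and (b) with $\Psi=U$.

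The zeros of $p_n$ are at distance at least $h_n$ from $[0,\infty)$. Thus $|\ell_n''|\le n/(h_nn^{2/3})^2\le1$, which gives (c). Proposition 2.4 now applies. $\square$

### 2.5. Three auxiliary estimates

Let

$$
\phi(\tau)=\log\coth(|\tau|/4)=2\sum_{j\text{ odd}}j^{-1}e^{-j|\tau|/2},\qquad\text{so that}\quad\int_{\mathbb R}\phi=\pi^2 .
$$

The first lemma is a form of the classical argument of Newman [13] and Gonchar [14].

**Lemma 2.8.** *Let $p,q$ be non-zero real polynomials and $\varrho(\tau)=e^{\alpha\tau}p(e^{-\tau})/q(e^{-\tau})-1$. Counting multiplicity, $\varrho$ has at most $\deg p+\deg q+c$ zeros $\tau_j$ in the strip $|\operatorname{Im}\tau|<\pi$. For real $\tau$,*

$$
-\log|\varrho(\tau)|\le-\log|\sin\pi\alpha|+\sum_j\phi(\tau-\operatorname{Re}\tau_j). \tag{13}
$$

*Proof.* Put $\beta=\alpha-c+1\in(0,1)$, $q_1=\zeta^{c-1}q$ and $D=\deg p+\deg q_1$. The zeros of $\varrho$ give zeros of $F=q_1\zeta^\beta-p$ in $\mathbb C\setminus(-\infty,0]$.

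Suppose $F$ has at least $D+2$ zeros there. By conjugate symmetry, there is a real polynomial $w$ of degree at least $D+2$, without zeros on the cut, such that $F/w$ is analytic off the cut. Integrate around the cut the function $Fq_1/w$ if $\deg q_1\le\deg p$, and the function $F\zeta^{-\beta}p/w$ otherwise. The large and small circles contribute nothing in the limit. We obtain

$$
\int_{-\infty}^0\frac{q_1^2|\zeta|^\beta}{w}\,d\zeta=0\qquad\text{or}\qquad\int_{-\infty}^0\frac{p^2|\zeta|^{-\beta}}{w}\,d\zeta=0 .
$$

Both are impossible, because $w$ has constant sign on the cut. This proves the count.

Now let

$$
B(\tau)=\prod_j\frac{e^{\tau/2}-e^{\tau_j/2}}{e^{\tau/2}+e^{\bar\tau_j/2}} .
$$

Then $|B|\le1$ and $B/\varrho$ is analytic in the strip. On the edges of the strip, $\varrho+1\in e^{\pm i\pi\alpha}\mathbb R\cup\{\infty\}$, so $|\varrho|\ge|\sin\pi\alpha|$. At either end, $\varrho+1$ tends to $0$ or $\infty$. The maximum principle gives $|\varrho|\ge|B\sin\pi\alpha|$. For real $\tau$, the $j$th factor of $B$ has modulus at least $\tanh(|\tau-\operatorname{Re}\tau_j|/4)$, which yields (13). $\square$

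The second lemma passes from the covariance error to the spectral error.

**Lemma 2.9.** *If $n\ge2$ and $E_n(Q,\nu)\le\varepsilon$, then $|\rho(\tau)|\le Cn^2\varepsilon e^{\nu\tau}$ for all $\tau\in[1,n]$ outside a set of measure at most $C$.*

*Proof.* Divide $[1,n]$ into intervals of length $1/n$, and discard those within distance $1/n$ of a real zero of $\rho$. By Lemma 2.8 there are at most $2M+c$ such zeros, so the discarded set has bounded measure.

For a remaining interval $J$, the sign of $R-S$ is constant on the concentric interval $3J$. Let $\chi(\omega)$ be the symmetric tent function of height one whose support is the set of positive frequencies corresponding to $3J$. Then $\chi\ge1/C$ on the frequencies corresponding to $J$, and its Fourier transform has $L^1$ norm $2\pi$. Hence $|\int(R-S)\chi\,d\omega|\le2\pi\varepsilon$. By (4),

$$
\int_J|\rho|e^{-\nu\tau}d\tau\le C\varepsilon .
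$$

Sum over the at most $n^2$ intervals and apply Markov's inequality. $\square$

The third lemma is a Remez-type inequality for periodic sets.

**Lemma 2.10.** *Let $A\subset[0,1]$ have measure $|A|>0$, and let $K\ge2$ be an integer. Suppose a polynomial $p$ of degree at most $M$ satisfies $|p|\le1$ on $A+\{0,\dots,K-1\}$. Then*

$$
\log|p|\le CMK^{-1/4}\log(K/|A|)\quad\text{on }[-\sqrt K/4,\ K+\sqrt K/4].
$$

*Proof.* Assume $p\ne0$. For $0\le j<K$, let $e_j(p)$ be the maximum of $\log|p|$ on $[j,j+1]$ minus its mean over $A+j$. By hypothesis, $\max_{[j,j+1]}\log^+|p|\le e_j(p)$.

Consider a linear factor whose zero is at distance $d$ from $[j,j+1]$. If $d\ge1$, then $e_j\le1/d$. If $d<1$, which happens for at most three $j$, then $e_j\le1+\log(4/|A|)$. Since $e_j$ is subadditive under multiplication,

$$
\sum_j\max_{[j,j+1]}\log^+|p|\le CM\log(K/|A|).
$$

Put $s(w)=K(2+w+w^{-1})/4$. Each $[j,j+1]$ corresponds to arcs of the unit circle of length $O(K^{-1/2})$. Poisson's inequality for the polynomial $w^Mp(s(w))$ gives, on $|w|=e^{-\eta}$ with $0<\eta\le1$,

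$$
\log|p(s(w))|\le M\eta+C\eta^{-1}K^{-1/2}M\log(K/|A|).
$$

Take $\eta=K^{-1/4}$. The image of this circle is an ellipse enclosing the stated interval, and the maximum principle finishes the proof. $\square$

### 2.6. The optimal rate

The lower bound plays two constraints against each other. Accuracy at one value of $\nu$ forces $R$ to have many zeros and poles at high frequencies, so $G$ must grow quickly. Accuracy at many values of $\nu$ bounds $G$ on a whole interval, and this limits the growth that a polynomial of degree $M$ can have.

**Proposition 2.11.** *Let $\nu_0T^3>384$. For all large $n$ and every $Q\in\mathcal Q_n$, the set*

$$
A=\{\nu\in I:E_n(Q,\nu)\le\exp(-\nu Tn^{1/3})\}
$$

*has outer measure at most $n^{-2}$.*

*Proof.* Suppose this fails for arbitrarily large $n$. Put $L=Tn^{1/3}$ and $\kappa=\nu_0/(4\pi^2)$. By Lemma 2.9, for each $\nu\in A$,

$$
|\rho(\tau)|\le n^Ce^{-\nu_0(L-\tau)} \tag{14}
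$$

on $[1,L]$, outside a set of bounded measure that may depend on $\nu$.

Let $J_a(\tau)$ be the mean of $\log|W_a|$ on the circle $|\zeta|=e^{-\tau}$. Let $Z_a(\tau)$ be the number of zeros of $W_a$ inside this circle. By Jensen's formula, $J_a$ is Lipschitz and $J_a'=-Z_a$ almost everywhere. Fix $\nu_*\in A$, put $\alpha_*=\nu_*+\frac12$, and define the non-increasing function

$$
\Lambda=\tfrac12(J_0+J_{\alpha_*}).
$$

*Step 1: counting zeros and poles.* We claim that for almost every $\tau\in[1,L]$,

$$
-\Lambda'(\tau)\ge\kappa(L-\tau)^2-O(L\log n). \tag{15}
$$

Write $W_0/W_{\alpha_*}=(p/q)h$. Here $p$ and $q$ are real polynomials of degrees $Z_0(\tau)$ and $Z_{\alpha_*}(\tau)$, and $h$ is a product of at most $2M$ factors $(1-\zeta/\zeta_j)^{\pm1}$ with $|\zeta_j|\ge e^{-\tau}$.

On $|\zeta|\le e^{-\tau}/n$ we have $|h|^{\pm1}\le C$. By Cauchy's estimates, the Taylor polynomial $\tilde h$ of $h$ of degree $\lceil\nu_0L\rceil$ satisfies $|\tilde h/h-1|\le Ce^{-\nu_0L}$ on $|\zeta|\le e^{-\tau-1}/n$. So the relative error of $p\tilde h/q$ also obeys (14) on $[\tau+1+\log n,L]$, outside the same exceptional set.

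Apply (13) to $p\tilde h/q$ and integrate over the non-exceptional part of that interval. This gives

$$
\pi^2\big(Z_0(\tau)+Z_{\alpha_*}(\tau)+\lceil\nu_0L\rceil+c\big)\ge\tfrac12\nu_0(L-\tau)^2-O(L\log n),
$$

which is (15). If the interval is empty, (15) is trivial.

*Step 2: bounding $G$ on arithmetic progressions.* We claim that

$$
\log|G(s)|\le\Lambda(\tau)+s\tau+O(n^{5/6}) \tag{16}
$$

whenever $\nu\in A$, $s\in\alpha+\mathbb N_0$, $s\le bn^{2/3}$ and $\log n\le\tau\le L-2n^{1/6}$.

On $|\zeta|=e^{-\tau}$ we have

$$
\big|\log|W_a(\zeta)|-J_a(\tau)\big|\le d_a(\tau):=-\sum_j\log\big(1-e^{-|\tau+\log|\zeta_j||}\big),
$$

where $\zeta_j$ runs over the non-zero roots of $W_a$. Also $\int_{\mathbb R}d_a\le\pi^2M/3$. We can therefore choose $\tau'\in[\tau,\tau+n^{1/6}]$, outside the exceptional sets of $\nu$ and $\nu_*$, at which $d_0+d_\alpha+d_{\alpha_*}=O(n^{5/6})$.

By (14), both relative errors are at most $1/2$ at $\tau'$. So $\log|W_0/W_a|=O(L)$ at $\zeta=e^{-\tau'}$ for $a=\alpha,\alpha_*$. It follows that $J_\alpha(\tau')=\Lambda(\tau')+O(n^{5/6})$.

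On $|\zeta|=e^{-\tau'}\le1/n$, the factor $|1-\zeta|^{-M-1}$ is bounded. Cauchy's estimate in (5) now gives (16) at $\tau'$. It also holds at $\tau$, since $\Lambda$ is non-increasing and $s(\tau'-\tau)=O(n^{5/6})$.

*Step 3: bounding $G$ on an interval.* Let $U$, $b$ and $m$ be as in Section 2.4, so that $m>1$. Put

$$
u_b=U'(b)=T(1-\pi/4),\qquad \Theta(u)=\kappa(T-u)^3/3 .
$$

By (12),

$$
U(\sigma)=\Theta(U'(\sigma))+\sigma U'(\sigma)\quad(0<\sigma\le b),\qquad \Theta'(u_b)=-b. \tag{17}
$$

Multiplying $Q$ by a constant does not change $R$, so we may assume $\Lambda(u_bn^{1/3})=n\Theta(u_b)$. Integrating (15) from this point in both directions gives

$$
\Lambda(un^{1/3})\le n\Theta(u)+o(n),\qquad u_b\le u\le T, \tag{18}
$$

$$
\Lambda(un^{1/3})\ge n\Theta(u)-o(n),\qquad u_b/2\le u\le u_b. \tag{19}
$$

In (16), take $s=n^{2/3}\sigma$ and $\tau=n^{1/3}\min\{U'(\sigma),T-2n^{-1/6}\}$. By (17) and (18),

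$$
\log|G(n^{2/3}\sigma)|\le nU(\sigma)+o(n) \tag{20}
$$

whenever $\sigma\le b$ and $n^{2/3}\sigma\in A+\frac12+\mathbb N_0$. By continuity we may replace $A$ by its closure when $\sigma<b$. The closure has measure greater than $n^{-2}$.

Put $K=\lfloor\sqrt n\rfloor$. On each window $[j,j+K]\subset[c-1,bn^{2/3})$ with $j$ an integer, apply Lemma 2.10 to a constant multiple of $G$. The loss in the logarithm is $O(n^{7/8}\log n)$. The enlarged windows cover $[0,bn^{2/3}]$, and $U(n^{-2/3}s)$ varies by $o(1)$ on each. Hence (20) holds for all $\sigma\in[0,b]$.

*Step 4: using the degree.* The function

$$
\log|G(n^{2/3}z)|-nU(z)+(nm-M)g_b(z)
$$

is subharmonic off $[0,b]$ and bounded near infinity. By (20) and the maximum principle, it is at most $o(n)$ everywhere. Thus, for large $n$ and uniformly in $\sigma\ge0$,

$$
n^{-1}\log|G(n^{2/3}\sigma)|\le\tilde U(\sigma)+o(1),\qquad \tilde U=U-\tfrac12(m-1)g_b .
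$$

On $(b,\infty)$, the quotient $(\tilde U(\sigma)-U(b))/(\sigma-b)$ is continuous, and it is less than $u_b$ by concavity of $U$. It tends to $0$ at infinity. It tends to $-\infty$ at $b$, because $g_b(\sigma)$ is of order $\sqrt{\sigma-b}$ there. So it is at most $u_b-2\eta$ for a fixed $\eta\in(0,u_b/2)$.

Put $u=u_b-\eta$. Since $U'\ge u_b$ on $(0,b]$, we get

$$
\tilde U(\sigma)-u\sigma\le U(b)-ub-\eta(\sigma-b)_+\qquad\text{for all }\sigma\ge0 .
$$

The mean of $\log|1-\zeta|$ on $|\zeta|=e^{-\tau}$ is zero, so (5) gives $J_a(\tau)\le\log\sum_j|G(a+j)|e^{-j\tau}$. Summing the preceding bounds for $a=0$ and $a=\alpha_*$, and using (17), we obtain

$$
\Lambda(un^{1/3})\le n(U(b)-ub)+o(n)=n(\Theta(u_b)+\eta b)+o(n).
$$

But $\Theta$ is strictly convex on $(0,T)$ and $\Theta'(u_b)=-b$, so $\Theta(u)>\Theta(u_b)+\eta b$. This contradicts (19). $\square$

**Theorem 2.12.** *The limit (3) holds for every interval $I=[\nu_0,\nu_1]$ with $0<\nu_0<\nu_1$ that contains no half-integer. Moreover, for any sequence $Q_n\in\mathcal Q_n$ and Lebesgue-almost every $\nu>0$,*

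$$
\liminf_{n\to\infty}n^{-1/3}\log E_n(Q_n,\nu)\ge-(384\,\nu^2)^{1/3}. \tag{21}
$$

*Proof.* Proposition 2.7 gives the upper bound in (3). Let $\nu_0T^3>384$. By Proposition 2.11, for large $n$ and every $Q$, some $\nu\in[\nu_0,\nu_0+2n^{-2}]$ has $E_n(Q,\nu)>\exp(-\nu Tn^{1/3})$. Letting $T$ decrease to $(384/\nu_0)^{1/3}$ gives the lower bound.

Since $\sum n^{-2}<\infty$, the Borel–Cantelli lemma shows that the left side of (21) is at least $-\nu T$ for almost every $\nu\in I$. Applying this with all admissible rational $\nu_0$, $\nu_1$ and $T$ gives (21). $\square$

### 2.7. Preconditioners tuned to the smoothness

The exceptional null set in Theorem 2.12 cannot be removed. At any one prescribed $\nu$, a much faster rate is possible.

**Theorem 2.13.** *For fixed $\nu>0$ with $\alpha\notin\mathbb N$,*

$$
\log\inf_{Q\in\mathcal Q_n}E_n(Q,\nu)=-\pi\sqrt{2\nu n}+O(\log n).
$$

*Proof. Lower bound.* Suppose $E_n(Q,\nu)\le e^{-\nu L}$, where $L=\pi\sqrt{2n/\nu}+C_1\log n$. By Lemma 2.8, $\rho$ has at most $2M+c$ zeros in the strip. By (2), $M+1$ of them are at $\tau=0$. For $\tau\ge2\log n$ these contribute $(M+1)\phi(\tau)=O(1)$ to (13).

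Integrate (13) over the part of $[2\log n,L]$ where the bound of Lemma 2.9 holds. For large $n$ this gives

$$
\nu L^2/2-CL\log n\le\pi^2(M+c),
$$

with $C$ independent of $C_1$. This is false if $C_1$ is large enough.

*Upper bound.* Let $\beta=\alpha-c+1$. We use the following result [15, Theorem 2.1 and its proof, Eqs. (2.3)–(2.7)]. Given $2n+2$ positive nodes $e^{\tau_j}$, with repetitions allowed, the rational interpolant $r$ of type $[n/n+1]$ to $z^{-\beta}$ exists. It has negative poles and positive residues, and at $z=e^\tau>0$,

$$
|z^\beta r(z)-1|\le\frac{4|B|}{(1+B)^2},\qquad B=\prod_j\tanh\frac{\tau-\tau_j}4 .
$$

Place $M+1$ nodes at $\tau=0$. Then $R=(1+x)^{1-c}r(1+x)$ is valid, has type $[n/M]$, and satisfies $R/S=1+O(x^{M+1})$. It is therefore of the form (2), with $Q$ its numerator.

The other $d=n+1-c$ nodes follow the familiar tapered distribution [16]:

$$
\tau_j=L-\pi\sqrt{2j/\nu}\quad(0\le j<d),\qquad L=\pi\sqrt{2d/\nu}.
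$$

Their counting function differs by at most one from that of the density $\nu(L-w)/\pi^2$ on $[0,L]$. The function $\phi_n=\min(\phi,\log n)$ has total variation $2\log n$ and integral $\pi^2-O(1/n)$. So for $0\le\tau\le L$,

$$
\begin{aligned}
\sum_{j<d}\phi(\tau-\tau_j)&\ge\frac\nu{\pi^2}\int_0^L\phi_n(\tau-w)(L-w)\,dw-C\log n\\
&\ge\nu(L-\tau)-CLe^{-\tau/2}-C\log n .
\end{aligned}
$$

In the last step we extended the integral to $\mathbb R$. The part $w>L$ is negative, and the part $w<0$ is $O(Le^{-\tau/2})$.

The nodes at the origin add $(M+1)\phi(\tau)\ge2ne^{-\tau/2}$. Hence $|B|\le n^Ce^{-\nu(L-\tau)}$ on $[0,L]$ for large $n$.

Every point of $[0,L]$ is within $\pi\sqrt{2/\nu}$ of a node, so $|B|$ is bounded away from $1$ there. For $\tau>L$ we have $0<B<1$. Thus $|\rho|\le C|B|$ for all $\tau\ge0$, and (4) gives $E_n\le n^Ce^{-\nu L}$. $\square$

## 3. CONSEQUENCES FOR REGRESSION

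### 3.1. Posterior mean and variance

The experiments in [4] measure errors of the posterior. Let $\mu_R$ and $V_R$ be given by (1) with $k_R$ in place of $k$.

**Theorem 3.1.** *Fix distinct $t_1,\dots,t_N$, a positive-definite $\mathbf\Sigma$ and data $\mathbf y\ne0$. Theorems 2.5, 2.12 and 2.13 remain true if, for valid $R$, the error $E_n$ is replaced by $\sup_{t\in\mathbb R}|\mu(t)-\mu_R(t)|$. Their upper bounds also hold for $\sup_{t\in\mathbb R}|V(t)-V_R(t)|$.*

*Proof.* The matrix inverses in (1) have norm at most $\|\mathbf\Sigma^{-1}\|$. Both posterior errors are therefore $O(E_n)$ when $E_n\le1$, which gives the upper bounds.

The lower bounds used the size of $E_n$ only through Lemma 2.9, and any fixed power of $n$ may replace $n^2$ there. So it suffices to prove such a version of that lemma when $\sup|\mu-\mu_R|\le\varepsilon$, with $\varepsilon$ small and $n$ large.

Write $\mu=\sum_ia_ik(\cdot-t_i)$ and $\mu_R=\sum_i\tilde a_ik_R(\cdot-t_i)$. We have $\mathbf\Sigma\mathbf a=\mathbf y-(\mu(t_i))_i$, and likewise for $\tilde{\mathbf a}$. Hence $\|\mathbf a-\tilde{\mathbf a}\|\le C\varepsilon$ and $1/C\le\|\tilde{\mathbf a}\|\le C$. It follows that $\sum_i\tilde a_i(k_R-k)(\cdot-t_i)$ is uniformly $O(\varepsilon)$.

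Let $F(\omega)=\sum_i\tilde a_ie^{-i\omega t_i}$. Taking one more linear combination of translates shows that the inverse Fourier transform of $|F|^2(R-S)$ is uniformly $O(\varepsilon)$. The proof of Lemma 2.9 now gives its conclusion for $|F|^2\rho$.

On every unit interval $J$ we have $\sup_J|F|\ge1/C$. Indeed, the exponentials are linearly independent, and translation changes only the phases of the coefficients. The Turán–Nazarov inequality [17] states that

$$
\sup_J|F|\le(C/|D|)^{N-1}\sup_D|F|
$$

for measurable $D\subset J$ of positive measure. So for large $n$, the set where $|F|<n^{-N}$ has measure at most $1/n$ in each unit frequency interval. It therefore corresponds to a set of bounded measure in $1\le\tau\le n$. This proves the lemma with $n^{2N+2}$ in place of $n^2$. $\square$

### 3.2. Comparison of accuracy and cost

The table gives the number of states for covariance error $\varepsilon\to0$, where $\mathcal L=\log(1/\varepsilon)$.

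| Preconditioner | Number of states |
|---|---|
| Original, $(1+x)^n$ | of order $\varepsilon^{-1/\nu}$ |
| Recursion (11) | at most $(1+o(1))\,2\mathcal L^3/(27\pi^2\nu^2)$ |
| Best common choice for $I$ | $(1+o(1))\,\mathcal L^3/(384\nu_0^2)$ |
| Best choice for one $\nu$ | $(1+o(1))\,\mathcal L^2/(2\pi^2\nu)$ |

The recursion (11) costs $\mathcal O(n^2)$ operations and need not be repeated when $\nu$ moves within $I$. Asymptotically it uses at most $256/(9\pi^2)<2.89$ times the optimal number of states for a common preconditioner.

At equal denominator degree, the rate in Theorem 2.13 is faster than the bound proved in [5] whenever $\nu>2\{\alpha\}$. For the test case $\nu=11/6$ of [4], the coefficients of $\sqrt n$ in the exponents are about $6.02$ and $3.63$.

## 4. CONCLUSION AND DISCUSSION

We determined the best rates of spectral preconditioning for fractional Matérn covariances, including the leading constants in the exponents. Changing the polynomial improves the algebraic rate of the original method to a cube-root exponential one. A root-exponential rate is possible at any prescribed smoothness, but a given sequence of preconditioners can have it only on a null set of smoothness values.

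The lower bounds concern approximations of the form (2) and errors over the whole real line. They do not restrict other rational approximations. The results are asymptotic and assume exact arithmetic, and we have run no numerical experiments, so performance at small orders remains to be tested. The extremal construction depends on $\nu_0$. We have not determined whether one sequence can attain equality in (21) for every $\nu$ in an interval.
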